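# HOW LARGE MUST MISTAKES BE FOR LEARNING TO REACH EQUILIBRIUM?

Claude

*Autonomous unpublished manuscript*

**Abstract.**

Agents from infinite pools are randomly matched to play a finite game. They update Dirichlet priors and choose best replies, but make mistakes of at most ε in each probability they assign. If ε > 1/3 then, in every game and from every distribution of priors, suitably distributed mistakes make beliefs and play converge to a perfect belief equilibrium. The distribution of mistakes depends on the game, the priors and the date. The constant cannot be improved. For each ε < 1/3 we construct a many-player game, and an open set of priors, from which no mistakes of size ε bring long run average play within ε of any Nash equilibrium. For games with two strategies per player, and any number of players, a second critical size is found: convergence to some limit can always be arranged if ε > 1/4, and not always if ε < 1/4.

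## 1. Introduction.

People who learn from each other can go round in circles. Each responds correctly to the past, and in doing so gives the others a reason to change. Mistakes may break such a circle, since agents who misread the same evidence in different ways do not all move together. It is natural to ask whether slight mistakes are enough for this, or whether people must be seriously wrong for a time if they are to end up right.

Canning (1988) studies Bayesian agents who are randomly matched and who make bounded random mistakes in their probability assignments. He argues that play converges, however small the bound ε, and that the limit is an ε-perfect belief equilibrium, in which each strategy used is a best reply to a set of nearby beliefs of positive measure. The argument is given for two players and, in the proof of his theorem 14, extended to any number. It treats the evolution of beliefs as a fixed linear operator. However, rematching replaces the joint distribution of a pair's beliefs by the product of its marginals, which is not a linear operation. The aim of this paper is to find how much of the conclusion can be saved by choosing the mistakes as favourably as possible.

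That learning of this kind can cycle is well known. Shapley (1964) and Jordan (1993) give examples for fictitious play, and Benaïm and Hirsch (1999) show that Jordan's example survives payoff shocks. Fudenberg and Takahashi (2011) relate the learning of populations with private histories to that of a representative agent. Biggar and Papadimitriou (2026) give general conditions for a cycle to be stable, and Goldberg, Savani, Sørensen and Ventre (2011) measure how far, in payoffs, exact fictitious play can stay from equilibrium. The closest work to our negative result is that of Benaïm, Hofbauer and Sorin (2012), who show that attractors of set-valued dynamics are upper semicontinuous. An attracting cycle therefore withstands all sufficiently small perturbations, but this does not say how small.

The impossibility theorems of Hart and Mas-Colell (2003) and of Milionis, Papadimitriou, Piliouras and Spendlove (2022) concern dynamics which do not depend on the date, and so do not cover the mistakes allowed here. On the positive side, Zhang et al. (2023) steer no-regret learners to equilibrium by paying them. We leave payoffs and observations alone.

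The main result is that, in Canning's own norm and over all finite games, the critical size of mistakes is exactly one third. Above it, mistakes chosen with knowledge of the game, the initial beliefs and the date can always produce convergence to an exact perfect belief equilibrium. Below it, there are games and initial beliefs for which no mistakes lead anywhere near a Nash equilibrium.

When each player has two strategies we find the whole trade-off between the size ε of the mistakes and the accuracy δ of the limit, for 0 < δ ≤ ε. Convergence to a δ-perfect belief equilibrium can always be arranged if 3ε + δ > 1, and not always if 3ε + δ < 1. For ε < 1/4 our example cycles for ever, whatever the mistakes. The number of players in the example grows as the critical line is approached.

The positive result cannot be proved by pointing the agents at an equilibrium, since beliefs within one third of the truth may be far from every equilibrium. Instead two thirds of each pool follow a smoothed best reply dynamic. The other third are used to keep a whole family of possible histories so close together that any two of them can be mistaken for the same thing. Any two can then be merged, and a fixed point argument shows that one of them leads to equilibrium.

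## 2. The Model.

There are $N\ge2$ players. Player $i$ has a finite set $S_i$ of at least two strategies and a set $M_i$ of mixed strategies. We identify a pure strategy with its unit vector, and write $M=\prod_i M_i$ and $M_{-i}=\prod_{j\ne i}M_j$. As in Canning (1988), the norm $|\cdot|$ is the largest absolute value of a coordinate. When a point of $M_{-i}$ is compared with a point of $M$, the $i$th component of the latter is ignored.

Each player is represented by an infinite pool of agents. Let $u_t\in M$ be the *play* at date $t=0,1,\dots$, that is, the proportions in which the pools use their strategies. An agent meets new opponents at each date. Her observations at date $t$ are therefore draws from $u_t$, independent of each other and of her past.

### (i) Beliefs.

An agent in pool $i$ has, for each $j\neq i$, a Dirichlet prior with parameter $\alpha_j\in(0,\infty)^{S_j}$, whose coordinates sum to $H_j$. The distribution of these parameters in each pool is the *initial distribution*. If $c_{jt}$ counts the strategies she has seen from pool $j$ before date $t$, her *forecast* $p_t\in M_{-i}$ has components $(\alpha_j+c_{jt})/(H_j+t)$.

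We call an initial distribution *$H$-confident at $x^0\in M$* if every agent's parameters satisfy $|\alpha_j-Hx^0_j|<1$. This is a non-empty open set of parameters, so the distribution may have a density. Put

$$x_t=\frac1t\sum_{s<t}u_s,\qquad x_t^H=\frac{Hx^0+\sum_{s<t}u_s}{H+t}.$$

**Lemma 1.** Let $\sigma>0$. The following limits are uniform over all sequences of play.

(a) For any initial distribution, $\Pr(|p_t-x_t|>\sigma)\to0$ as $t\to\infty$.

(b) Uniformly over initial distributions which are $H$-confident at $x^0$, $\sup_t\Pr(|p_t-x^H_t|>\sigma)\to0$ as $H\to\infty$.

proof. Given the prior, each coordinate of the $j$th component of $p_t$ has variance at most $1/[4(H_j+t)]$. The mean of this component is within $H_j/(H_j+t)$ of the $j$th component of $x_t$. In case (b), with $k=|S_j|$, we have $H_j\ge H-k$ and the mean is within $(k+1)/(H-k)$ of the $j$th component of $x_t^H$. Apply Chebyshev's inequality and, in case (a), dominated convergence over the prior.

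Q.E.D.

### (ii) Strategy Choices.

An agent acts on an *assignment* $b_t\in M_{-i}$ which may differ from her forecast. A *mistake rule of size ε* gives, for each pool and date, a conditional distribution of $b_t$ given $p_t$ under which $|b_t-p_t|\le\varepsilon$. The rule is *regular* if, at each date, this distribution has a density which is jointly continuous in $(p,b)$ and positive exactly when $|b-p|<\varepsilon$. Canning's assumptions describe a regular rule which is the same at every date.

The agent chooses a best reply to $b_t$, breaking ties by a fixed ordering of $S_i$. The initial distribution and the mistake rule then determine the sequence $u_t$ recursively.

**Definition** (Canning): A profile $x$ is a *δ-perfect belief equilibrium* if, for each $i$, each strategy used in $x_i$ is a best reply to a set of assignments $b$ with $|b-x|<\delta$ which has positive Lebesgue measure. A *perfect belief equilibrium* is a limit of such profiles as $\delta\to0$.

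By continuity of payoffs a perfect belief equilibrium is a Nash equilibrium. The concept is closely related to the refined best replies of Balkenborg, Hofbauer and Kuzmics (2013).

Let $R_i(s)$ be the interior, in $M_{-i}$, of the set of assignments at which $s$ is chosen. The union of these sets over $s$ is dense. This is because payoff differences are polynomials, and the choice is locally constant away from the zeros of those which do not vanish identically.

Let $d_i(s,x)$ be the distance from $x_{-i}$ to $R_i(s)$, taken to be infinite if that set is empty. We say that $s$ is *$r$-available at $x$* if $d_i(s,x)<r$, and that a profile is $r$-available if every strategy it uses is. We have three simple facts.

(1) The profiles which are $r$-available at $x$ form a convex set, and they are $(r+|x-x'|)$-available at $x'$.

(2) If $|x-x'|<2r$, each player has a strategy which is $r$-available at both points. (Take one with $d_i(s,(x+x')/2)=0$.)

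(3) A profile which is $r$-available at itself is an $r$-perfect belief equilibrium.

Let $E$ be the set of profiles which are $r$-available at themselves for every $r>0$. By (3) they are perfect belief equilibria.

It is convenient to work in continuous time. A *path* is a solution in $M$ of $\dot x=u-x$, where the control $u(\tau)\in M$ is piecewise continuous. Its speed is at most one. It is an *$r$-path* if $u(\tau)$ is always $r$-available at $x(\tau)$, and it *settles on* $x^*$ if $u(\tau)=x^*$ for all large $\tau$.

**Lemma 2.** Let $r<\varepsilon$, and suppose that from every point of $M$ some $r$-path settles on a point of a set $Z$. Then for every initial distribution there are a regular mistake rule of size ε and a point $x^*\in Z$ such that $u_t\to x^*$, and each agent's forecast converges to $x^*_{-i}$ with probability one. If $Z\subseteq E$ we can also have $|b_t-p_t|\to0$ in probability.

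proof. Put $\sigma=(\varepsilon-r)/3$ and $\chi(d)=\min\{1,(\varepsilon-d)_+/\sigma\}$. Normalize Lebesgue measure on $M_{-i}$ to have mass one. For a continuous probability density $h$ and a number $\zeta>0$, the density in $b$ proportional to

$$\chi(|b-p|)\,(h(b)+\zeta)$$

meets the conditions for regularity. If $h$ is supported within $\varepsilon-\sigma$ of $p$, this density and $h$ differ by at most $\zeta$ in the probability of any event.

By lemma 1 choose $t_0\ge4/\sigma$ so that, in every pool and whatever the play, $\Pr(|p_t-x_t|>\sigma/2)\le\sigma/4$ for $t\ge t_0$. Before $t_0$ take $h=\zeta=1$. Let $y(\cdot)$ be an $r$-path from $x_{t_0}$, with control $w$, which settles on $x^*\in Z$. For $t\ge t_0$ put

$$y_t=y(\log(t/t_0)),\qquad v_t=\int_t^{t+1}w(\log(s/t_0))\,ds .$$

Then $(t+1)y_{t+1}=ty_t+v_t$, and by (1) $v_t$ is $(r+\sigma)$-available at $y_t$. For pool $i$ at date $t$ we can therefore take $\zeta=1/t$ and a continuous density $h$, supported within $r+\sigma$ of $y_t$, which gives mass $v_{t,i}(s)$ to each $R_i(s)$.

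Suppose $|x_t-y_t|\le\sigma/2$, as is true at $t_0$. For an agent with $|p_t-x_t|\le\sigma/2$ the support of $h$ is within $r+2\sigma=\varepsilon-\sigma$ of $p_t$. Hence, taking the maximum over pools,

$$|u_t-v_t|\le\max_i\Pr(|p_t-x_t|>\sigma/2)+1/t\le\sigma/2 .$$

This gives $|x_{t+1}-y_{t+1}|\le\sigma/2$, so the display holds at all dates from $t_0$ on. Its middle term tends to zero and $v_t=x^*$ eventually, so $u_t\to x^*$. Forecasts converge by the strong law of large numbers for independent bounded variables.

If $x^*\in E$ then, for large $t$, we may take $h$ to be supported within $1/t$ of $x^*$. Then $b_t$ also converges to $x^*_{-i}$ in probability.

Q.E.D.

## 3. Convergence to Equilibrium.

We treat two cases together. Either the game is arbitrary and $\rho=1/3$, or every player has two strategies and $1/4\le\rho\le1/3$. Let $\beta$ replace each probability $p$ in a mixed strategy by $1-3\rho+(6\rho-1)p$. In both cases $\beta$ is an affine map of $M$ into itself, and for $\rho=1/3$ it is the identity.

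A *mode* for player $i$ is either a strategy $a\in S_i$ or, only if $|S_i|\ge3$, the symbol $*$. A *companion map* for mode $a$ is the constant map $g(s)=a$. A companion map for mode $*$ is any $g:S_i\to S_i$ with $g(s)\ne s$ for all $s$. The *dilution* of $v\in M_i$ by $g$ is

$$u=\sum_s v(s)\,\big[\,2\rho\,s+(1-2\rho)\,g(s)\,\big].$$

The point of the next lemma is that the objects it provides do not depend on which companion map is used.

**Lemma 3.** For each mode $\mu$ there are a compact convex set $T(\mu)\subseteq M_i$, of diameter at most $2\rho$, and a symmetric map $B_\mu:M_i\times M_i\to M_i$, affine in each argument, with the following property. Every dilution $u$ of $v$ by a companion map for $\mu$ satisfies

$$u\in T(\mu),\qquad |u-\beta v|\le\rho,\qquad |u-B_\mu(v,v')|\le\rho\ \text{ for all } v'.$$

proof. By convexity it is enough to define $B_\mu$, and check the claims, for pure strategies $v=s$ and $v'=s'$.

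If $\rho=1/3$ then $u-\beta s=(g(s)-s)/3$. If there are two strategies, $u$ gives the one other than $s$ probability $0$ or $1-2\rho$, while $\beta s$ gives it $1-3\rho\le\rho$. In both cases $|u-\beta s|\le\rho$.

For mode $a$ take $T=\{u:u(a)\ge1-2\rho\}$ and $B(s,s')=\rho s+\rho s'+(1-2\rho)a$. Then $u\in T$ and $u-B=\rho(s-s')$.

For mode $*$ we have $\rho=1/3$. Take $T=\{u:|u|\le2/3\}$, which contains $u$ since $g(s)\neq s$. Take $B(s,s')=(s+s'+s'')/3$, where $s''$ is the first strategy outside $\{s,s'\}$. Then

$$3(u-B)=(s+g(s))-(s'+s'').$$

Each bracket is a sum of two different unit vectors, so the right hand side has norm at most one.

Q.E.D.

Fix a starting point $x^0\in M$ and $0<\sigma<1/3$, and divide time into *periods* $[n\sigma,(n+1)\sigma)$. A *schedule* gives a mode $\mu_i^n$ for each player and period. A path *follows* the schedule if its control lies in $T^n=\prod_iT(\mu^n_i)$ throughout each period $n$.

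**Lemma 4.** There is an eventually periodic schedule with the following property. If a path from $x^0$ follows it up to time $n\sigma$, then each player has a companion map for $\mu_i^n$ whose values are $(\rho+3\sigma)$-available at every point within $\sigma$ of $x(n\sigma)$.

proof. Choose an integer $J$ with $e^{-J\sigma}\le\sigma$, and put $T^n=\{x^0\}$ for $n<0$. Given the modes before period $n$, define the set

$$X_n=\sum_{l=1}^{J}\big(e^{-(l-1)\sigma}-e^{-l\sigma}\big)T^{n-l}+e^{-J\sigma}x^0 .$$

It lies in $M$ and has diameter at most $2\rho$. For $y\in X_n$ let $D_i(y)$ be the set of player $i$'s strategies which are $(\rho+\sigma)$-available at $y$. By (2) any two of these sets meet.

If they all have an element in common, let $\mu_i^n$ be the first such element. If not, none of them is a singleton, and it follows that $|S_i|\ge3$. In this case let $\mu^n_i=*$. Either way, for each $y\in X_n$ there is a companion map with values in $D_i(y)$.

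Integrating $\dot x=u-x$ shows that a path which has followed the schedule is, at time $n\sigma$, within $e^{-J\sigma}\le\sigma$ of some $y\in X_n$. The required availability follows from (1).

Finally, for $n\ge J$ the modes in period $n$ are a fixed function of those in the preceding $J$ periods. There are finitely many modes, so the schedule is eventually periodic.

Q.E.D.

We need a fixed point lemma. It is a variant of standard asymptotic fixed point arguments (see Browder (1959)). Demichelis and Ritzberger (2003) use related reasoning on stable sets of game dynamics. The only result we quote is that a continuous map of a non-empty compact polyhedron into itself, if homotopic to a constant, has a fixed point. This is a case of the Lefschetz theorem (Hatcher (2002), theorem 2C.3).

**Lemma 5.** Let $\varphi$ be a semiflow on $M$ generated by a Lipschitz vector field, and let $V$ be non-empty and open in $M$. Suppose that

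(a) $\varphi_\tau(V)\subseteq V$ for all $\tau\ge\tau_0$, for some $\tau_0>0$;

(b) for some $P>0$ the closure $C$ of $\varphi_P(V)$ lies in $V$, and $\varphi_P:V\to V$ is homotopic to a constant.

Then $V$ contains a rest point.

proof. Let $U=\{z:\varphi_\tau(z)\in V\text{ for all }\tau\ge0\}$. By (a) only $\tau\in[0,\tau_0]$ need be checked, so $U$ is open. It is forward invariant and contains $\varphi_{\tau_0}(V)$. Put $\tau_1=\tau_0+P$. The identity on $U$ is homotopic along the flow to $\varphi_{\tau_1}=\varphi_{\tau_0}\varphi_P$, which by (b) is homotopic in $U$ to a constant. So $U$ is contractible.

Let $Q=\bigcup_{\tau\ge\tau_0}\varphi_\tau(C)\subseteq U$. Since $\varphi_P(C)\subseteq C$ the union may be restricted to $\tau\le\tau_1$, and so $Q$ is compact. Also $\varphi_\tau(U)\subseteq Q$ for $\tau\ge\tau_1$.

Take $0<h<\tau_1$, a compact neighbourhood $W\subseteq U$ of $Q$, and a continuous function $\ell:U\to[h,\tau_1]$ equal to $h$ on $Q$ and to $\tau_1$ outside $W$. The map $f(z)=\varphi_{\ell(z)}(z)$ sends $U$ into the compact set $Q\cup\varphi_{[0,\tau_1]}(W)\subseteq U$. A fine triangulation of $M$ gives a compact polyhedron in $U$ containing this set. On the polyhedron $f$ is a self-map which factors through $U$. It is therefore homotopic to a constant and has a fixed point $z_h$.

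The orbit of $z_h$ returns to $z_h$ at arbitrarily late times, so $z_h\in Q$, and hence $\varphi_h(z_h)=z_h$. The vector field has average zero along this orbit over $[0,h]$. It therefore vanishes at any limit point of the $z_h$ as $h\to0$, and such a point lies in $Q\subseteq V$.

Q.E.D.

For $0<\gamma\le\sigma$ define $F:M\to M$ by making $F_i(z)(s)$ proportional to $(\gamma-d_i(s,z))_+$. At least one of these weights equals $\gamma$, so $F$ is well defined and Lipschitz. By construction $F(z)$ is $\gamma$-available at $z$.

**Lemma 6.** There is a point $z^*$ with $\beta F(z^*)=z^*$ such that some $(\rho+4\sigma)$-path from $x^0$ comes within $\rho+3\sigma$ of $z^*$.

proof. Let $\varphi$ be the semiflow of $\dot z=\beta F(z)-z$ on $M$. Call a path *good* if it is a $(\rho+4\sigma)$-path from $x^0$ which follows the schedule of lemma 4.

Suppose we have a good path up to the start of some period, and a piecewise continuous *target* $v(\tau)\in M$. We extend the path by using, in each period, the dilution of the target by the companion maps of lemma 4. By lemma 3 the extension follows the schedule. It is good provided $v(\tau)$ is always $(\rho+4\sigma)$-available at $x(\tau)$.

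We measure time from the start of the extension. If $\dot y=f-y$ and $|f(\tau)-u(\tau)|\le d$ throughout, then

$$|x(\tau)-y(\tau)|\le e^{-\tau}|x(0)-y(0)|+(1-e^{-\tau})\,d. \tag{4}$$

Once the schedule has become periodic, divide time into *rounds* of a common length $P$. Each round consists of a whole number of cycles of the schedule, and we take $P$ so large that $e^{-P/2}\le\sigma$. All rounds have the same sequence of modes. Define

$$V=\{z\in M:\ |x-z|<\rho+3\sigma\text{ for some } x \text{ reached by a good path at the start of a round}\}.$$

This set is open. To see that it is not empty, start from $x^0$ with the target $F(\varphi_\tau(x^0))$. By lemma 3 and (4) the path stays within $\rho$ of $\varphi_\tau(x^0)$, so it is good. We now check the two conditions of lemma 5.

(a) Take $z\in V$, a good path which witnesses this, and a speed $c$ with $|c-1|\le\sigma$. Put $y(\tau)=\varphi_{c\tau}(z)$ and extend the path with the target $v=F(y)$. Then $\dot y=f-y$, where

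$$f=\beta v+(c-1)(\beta v-y).$$

By lemma 3, $|f-u|\le\rho+\sigma$. By (4) the inequality $|x-y|<\rho+3\sigma$ persists, so the extension is good. Hence $\varphi_{ckP}(V)\subseteq V$ for all such $c$ and all integers $k\ge1$. The numbers $ckP$ cover a half line.

(b) Let $B^\tau$ apply to each player the map $B_\mu$ for her mode at time $\tau$ of a round. Take $z_0,z_0'\in V$ and $\kappa\in[0,1]$. Put $\kappa(\tau)=0$ for $\tau<P/2$ and $\kappa(\tau)=\kappa$ afterwards. Starting from $(z_0,z_0',x^0)$, solve on $[0,P]$ the system

$$\dot z=\beta v-z,\qquad \dot z'=\beta v'-z',\qquad \dot b=B^\tau(v,v')-b,$$

where

$$v=(1-\kappa(\tau))F(z)+\kappa(\tau)F(b),\qquad v'=(1-\kappa(\tau))F(z')+\kappa(\tau)F(b).$$

The system is Lipschitz in the state and piecewise constant in time. Its solution stays in $M^3$ and is continuous in $(z_0,z_0',\kappa)$. It does not involve the witnessing paths or their companion maps, so these need not be chosen continuously.

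Extend a witness for $z_0$ through one round with the target $v$. By lemma 3 and (4), $|x-z|<\rho+3\sigma$ throughout the round, and $|x-b|\le\rho+\sigma$ in its second half. So the extension is good. At the end of the round (4) gives $|x(P)-z(P)|\le\rho+\sigma$. It follows that every point of $M$ within $\sigma$ of $z(P)$ lies in $V$. Since $B^\tau$ is symmetric, a witness for $z_0'$ gives the same conclusion for $z'(P)$.

For $\kappa=0$ we have $z(P)=\varphi_P(z_0)$, so the closure of $\varphi_P(V)$ lies in $V$. For $\kappa=1$ we have $v=v'$ in the second half of the round. Then $|z(P)-z'(P)|\le e^{-P/2}\le\sigma$, and the segment joining these points lies in $V$.

Now fix $z_0'$ and regard everything as a function of $z_0$. Follow $z(P)$ as $\kappa$ rises from 0 to 1, cross the segment, and follow $z'(P)$ as $\kappa$ falls back to 0. This is a homotopy in $V$ from $\varphi_P$ to the constant $\varphi_P(z_0')$.

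By lemma 5, $V$ contains a rest point of $\varphi$.

Q.E.D.

**Theorem 7.** Let $\varepsilon>1/3$. For every finite game and every initial distribution there is a regular mistake rule of size ε under which play converges to a perfect belief equilibrium. Each agent's forecast converges to this equilibrium with probability one, and her mistakes converge to zero in probability.

proof. Take $\rho=1/3$ and $\sigma$ with $\rho+5\sigma<\varepsilon$. If $z^n$ is $\gamma_n$-available at itself, $\gamma_n\to0$ and $z^n\to z$, then every strategy used in $z$ has $d_i(s,z)=0$, so $z\in E$. By compactness we can therefore choose $\gamma\le\sigma$ so that every profile which is $\gamma$-available at itself is within $\sigma$ of a point of $E$.

The point $z^*=F(z^*)$ of lemma 6 is such a profile. So from any $x^0$ some $(\rho+4\sigma)$-path comes within $\rho+4\sigma$ of a point $x^*\in E$. Continue it with the constant control $x^*$. The distance to $x^*$ does not rise, so by (1) we have a $(\rho+5\sigma)$-path which settles on $x^*$. Apply lemma 2.

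Q.E.D.

**Theorem 8.** Let $0<\delta\le\varepsilon$ and $3\varepsilon+\delta>1$. For every game with two strategies per player, and every initial distribution, there is a regular mistake rule of size ε under which play converges to a δ-perfect belief equilibrium. Each agent's forecast converges to it with probability one.

proof. Since $\varepsilon>1/4$ we can choose $\rho\in[1/4,1/3]$ and $\sigma=\gamma$ with $\rho+4\sigma<\varepsilon$ and $1-3\rho+\sigma<\delta$. Given $x^0$, take $z^*$ from lemma 6 and put $x^*=F(z^*)$. Then

$$|x^*-z^*|=|x^*-\beta x^*|\le1-3\rho\le\rho .$$

As $x^*$ is $\sigma$-available at $z^*$, it is $\delta$-available at itself. Continue the path of lemma 6 with the constant control $x^*$. It moves along a segment whose ends are both within $\rho+3\sigma$ of $z^*$, so it remains a $(\rho+4\sigma)$-path. Apply (3) and lemma 2.

Q.E.D.

## 4. Characterization of the Critical Size.

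We now show that the constants in theorems 7 and 8 cannot be lowered. Let $0\le\delta\le\varepsilon$ and $3\varepsilon+\delta<1$. In this section

$$\sigma=\frac{1-3\varepsilon-\delta}{14},\qquad\lambda=\varepsilon+4\sigma,\qquad\theta=\delta+4\sigma,\qquad A=\frac{1+\varepsilon-\delta}{2}.$$

Note that $\theta\le\lambda<1/3$ and $1/2\le A<2/3$, and that

$$A=2\varepsilon+7\sigma,\qquad 1-A=\varepsilon+\delta+7\sigma. \tag{5}$$

**Example**

Choose an integer $L$ with $(2/3)^L\le\sigma/2$ and an odd integer $n\ge1+12/\sigma^2$. There are $m=2L+1$ groups of $n$ players, and each player has the strategies 0 and 1.

For a profile $x$ and $1\le j\le m$, let $\xi_j(x)$ be the average probability of strategy 1 in group $j$. Extend this to all integers by

$$\xi_{j+m}=1-\xi_j .$$

Consider a player in group $j$, and a pure profile of her opponents. Let $q_0$ be the fraction of the other members of her group who play 1, and let $q_1=\xi_{j-1}$ and $q_L=\xi_{j-L}$. Since $n$ is odd, $q_L\neq1/2$. Her payoff is one if she obeys the following instruction, and zero otherwise.

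| Case | Instruction |
|---|---|
| $q_L>1/2$ | Play 1 if $q_0>\lambda$ or $q_1>1-\theta$. Otherwise play 0. |
| $q_L<1/2$ | Play 0 if $q_0<1-\lambda$ or $q_1<\theta$. Otherwise play 1. |

The instruction is unchanged when the two strategies are interchanged and each $q$ is replaced by $1-q$. It therefore holds for every integer $j$, with "play 1" read as "*raise* $\xi_j$", that is, play the strategy whose frequency $\xi_j$ measures.

A change of strategy passes from group to group round a ring with one reversal in it, as in Jordan (1993). A distant group indicates the direction of the next change. A player changes if nearly all of the preceding group have done so, or if more of her own group have done so than a mistake could explain. The use of two such thresholds is borrowed from fault tolerant clock synchronization (Srikanth and Toueg (1987)).

The line $3\varepsilon+\delta=1$ arises as follows, ignoring $\sigma$. A group can be misled into starting its change when only a fraction $1-\delta-\varepsilon$ of its predecessor has changed. That fraction can be misread as $1-\delta-2\varepsilon$. If this still exceeds ε, the predecessor cannot be made to turn back.

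**Lemma 9.** Let $x\in M$, and let a player in the group corresponding to $j$ have an assignment $b$ with $|b-x|\le d$. Raising $\xi_j$ is her unique best reply in each of the following cases:

(a) $d\le\varepsilon+\sigma$, $\ \xi_{j-L}(x)\ge1-\sigma$ and $\xi_j(x)\ge A$;

(b) $d\le\varepsilon+\sigma$, $\ \xi_j(x)\ge1-\sigma$ and $\xi_{j-1}(x)\ge1-A$;

(c) $d\le\delta+\sigma$, $\ \xi_{j-L}(x)\ge1-\sigma$ and $\xi_{j-1}(x)\ge1-\sigma$.

This remains true if each payoff is changed by less than $1/4$.

proof. Under $b$, each of $q_0,q_1,q_L$ is an average of at least $n-1$ independent indicator variables. By Chebyshev's inequality each is within $\sigma/2$ of its mean with probability at least $11/12$. Leaving the player out of her own group changes its average by at most $1/n\le\sigma/2$. So with probability at least $3/4$ the three are within $d+\sigma$ of $\xi_j(x)$, $\xi_{j-1}(x)$ and $\xi_{j-L}(x)$ respectively. On this event we have the following, using (5).

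In case (a), $q_L\ge1-\varepsilon-3\sigma>1/2$ and $q_0\ge\varepsilon+5\sigma>\lambda$.

In case (b), $q_0\ge1-\varepsilon-3\sigma>1-\lambda>\lambda$ and $q_1\ge\delta+5\sigma>\theta$, so the value of $q_L$ does not matter.

In case (c), both $q_L$ and $q_1$ are at least $1-\delta-3\sigma>1-\theta>1/2$.

In each case the instruction is to raise $\xi_j$. Doing so therefore has an expected advantage of at least $1/2$.

Q.E.D.

For each integer $k$ let $K_k$ be the set of profiles satisfying

$$\xi_{k-l}\ge A\quad(0\le l<L),\qquad \xi_{k-l}\ge1-\sigma\quad(L\le l<2L),\qquad \xi_{k+1}\le A .$$

The last condition says that $\xi_{k-2L}\ge1-A$. Call the indices $k-l$, for $0\le l<2L$, *forced at stage $k$*. Applying lemma 9(a) for $l<L$ and lemma 9(b) for $l\ge L$ gives:

(6) If $x\in K_k$ and $j$ is forced at stage $k$, raising $\xi_j$ is the unique best reply to every assignment within $\varepsilon+\sigma$ of $x$.

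Let $x^0$ be the profile in which everyone plays 0. By lemma 1 fix $H$ so large that, for initial distributions which are $H$-confident at $x^0$, we have $\Pr(|p_t-x_t^H|>\sigma)\le\sigma/2$ in every pool at every date.

**Lemma 10.** Take such an initial distribution and any mistake rule of size ε. There is a finite or infinite sequence of dates $0=t_0<t_1<\cdots$ such that $x_t^H\in K_k$ for $t_k\le t<t_{k+1}$, where $t_{k+1}=\infty$ if $t_k$ is the last date in the sequence.

proof. We show by induction that at date $t_k$ we have $x^H_t\in K_k$ and $\xi_{k+1}(x^H_t)\le\sigma$. This holds at $t_0=0$, since $\xi_j(x^0)=1$ for $-2L\le j\le0$ and $\xi_1(x^0)=0$. Given $t_k$, let $t_{k+1}$ be the first later date at which $\xi_{k+1}(x_t^H)>A$.

At any date, all but a fraction $\sigma/2$ of each pool have assignments within $\varepsilon+\sigma$ of $x_t^H$. So if $x_t^H\in K_k$, (6) gives $\xi_j(u_t)\ge1-\sigma/2$ for every forced $j$. Since $x^H_{t+1}$ is a convex combination of $x_t^H$ and $u_t$, the lower bounds on the forced indices persist up to and including date $t_{k+1}$. In particular $x_t^H\in K_k$ for $t_k\le t<t_{k+1}$.

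Suppose $t_{k+1}$ is finite. The quantity $(H+t)(1-\xi_{k+1}(x_t^H))$ never falls, so

$$\frac{H+t_k}{H+t_{k+1}}\le\frac{1-A}{1-\sigma}\le\frac23 .$$

The same bound holds for all earlier stages.

Consider $j=k+1-L$. If $j\le0$, then $\xi_j$ started at one and $j$ has been forced ever since, so $\xi_j\ge1-\sigma/2$. If $j\geq1$, it has been forced during the $L$ stages $j,\dots,k$, so at date $t_{k+1}$

$$1-\xi_j\le\frac\sigma2+\frac{H+t_j}{H+t_{k+1}}\le\frac\sigma2+\Big(\frac23\Big)^L\le\sigma .$$

At this date we also have $\xi_{k+1}>A$ and $\xi_{k+2}=1-\xi_{k+1-2L}\le\sigma$. The other conditions defining $K_{k+1}$ are inherited from $K_k$. This completes the induction.

Q.E.D.

**Theorem 11.** Let $0\le\delta\le\varepsilon$ and $3\varepsilon+\delta<1$. Consider the example, or any game whose payoffs differ from it by less than $1/4$. Take any initial distribution which is $H$-confident at $x^0$, with $H$ as above, and any mistake rule of size ε.

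(a) For all large $t$, average play $x_t$ is at distance more than ε from every Nash equilibrium. If $\delta>0$, it is also at distance more than $\varepsilon-\delta+\sigma/2$ from every δ-perfect belief equilibrium.

(b) If $\delta=\varepsilon$, which is possible whenever $\varepsilon<1/4$, then for every $j$

$$\liminf_t\xi_j(x_t)\le\sigma,\qquad\limsup_t\xi_j(x_t)\ge1-\sigma .$$

In particular neither play nor its time average converges.

proof. Since $x_t-x_t^H\to0$ we may work with $x^H_t$.

(a) Let $x^*$ be a Nash equilibrium and put $d=0$, or a δ-perfect belief equilibrium and put $d=\delta$. Each strategy used in $x^*$ is a best reply to some assignment within $d$ of $x^*$. Suppose that $|x-x^*|\le\varepsilon-d+\sigma$ for some $x\in K_k$.

These assignments are then within $\varepsilon+\sigma$ of $x$, so (6) gives $\xi_j(x^*)=1$ for every forced $j$. This includes $j=k$ and $j=k+1-L$. Lemma 9(c), applied at $x^*$, now gives $\xi_{k+1}(x^*)=1$. But by (5)

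$$\xi_{k+1}(x^*)\le A+\varepsilon+\sigma<1,$$

a contradiction. The claim follows from lemma 10.

(b) Suppose some stage $k$ lasts for ever. The indices $k$ and $k+1-L$ are forced, so eventually $\xi_k(x_t^H)$ and $\xi_{k+1-L}(x_t^H)$ are both at least $1-\sigma$. Since $\delta=\varepsilon$, lemma 9(c) gives $\xi_{k+1}(u_t)\ge1-\sigma/2$ from then on. So $\xi_{k+1}(x_t^H)$ eventually exceeds $A$, a contradiction.

Every stage is therefore reached. At stage $k$ we have $\xi_{k-L}\ge1-\sigma$, and the result follows from $\xi_{j+m}=1-\xi_j$.

Q.E.D.

The proof uses nothing about the mistakes except their size. They may depend on the agent's entire history, and ties may be broken in any way. In particular, the $N$-player form of Canning's convergence theorem fails for every $\varepsilon<1/4$, in a single game for each ε, whichever error distribution is used.

Combining theorems 7, 8 and 11 gives the characterization.

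**Theorem 12.** Say that an outcome is *attainable with size ε* in a class of games if, for every game in the class and every initial distribution, some mistake rule of size ε produces it. The number of players is unrestricted.

(a) In finite games, convergence of play to a Nash equilibrium is attainable if $\varepsilon>1/3$ and is not attainable if $\varepsilon<1/3$. The same holds for perfect belief equilibrium.

(b) In games with two strategies per player, for $0<\delta\le\varepsilon$, convergence of play to a δ-perfect belief equilibrium is attainable if $3\varepsilon+\delta>1$ and is not attainable if $3\varepsilon+\delta<1$.

(c) In games with two strategies per player, convergence of play to some limit is attainable if $\varepsilon>1/4$ and is not attainable if $\varepsilon<1/4$.

proof. If play converges, its time average has the same limit. For (a) use theorem 7, and theorem 11(a) with $\delta=0$. For (b) use theorems 8 and 11(a). For (c) use theorems 8 and 11(b) with $\delta=\varepsilon$.

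Q.E.D.

## 5. Conclusion.

Mistakes in probability assignments can take Bayesian agents to a perfect belief equilibrium in every finite game, but small mistakes cannot. A general theorem of this kind has to allow errors of at least one third, and any larger allowance is enough if the errors are suitably arranged. Among games with two strategies per player, a guarantee that play settles down at all requires errors of at least one quarter.

The mistakes of section 3 depend on the game, the initial beliefs and the date. They show that the lower bounds are exact for such rules, and are not offered as a description of how people err. We have not determined whether a rule which is the same at every date can do nearly as well. Nor have we settled what happens exactly at the critical sizes, whether one quarter is still the critical size for convergence when players have more strategies, or what the constants are for a fixed number of players. For two players theorem 7 gives the upper bound of one third, but our example does not apply.
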